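# Hashing Hierarchical Similarity at the Optimal Scale, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies hashing for the bilinear similarity $x^TSy$ of probability vectors, where $S$ is induced by a category tree with non-negative scores that do not decrease toward the leaves. Deng, Berg and Fei-Fei showed that two independently drawn hash functions can collide with probability $\lambda x^TSy$, up to arbitrarily small error, for some scale $\lambda>0$. We determine the best scale for every such hierarchy, up to universal constants. It is $\Theta(1/\Psi^2)$, where $\Psi$ is an efficiently computable weighted Strahler number. For $K$ categories and maximum score 1, our construction achieves scale $\Omega(1/\log K)$ at any depth, whereas hashing the nodes of the tree separately can give only $1/(K-1)$. The matching impossibility result holds even when queries and database points use different hash families. More generally, if the two hash functions are independent given a shared seed with $R$ values, the best scale is $\Theta(1/(H+\Psi^2/R))$, where $H$ is the maximum score.

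## 1. Introduction

We consider a basic question in hashing for hierarchical retrieval: if collision probability must be proportional to similarity, how large can the constant of proportionality be? In the system of Deng, Berg and Fei-Fei [8], an image is a probability vector over $K$ categories, which are the leaves of a tree. The similarity of images $x$ and $y$ is $x^TSy$, where $S_{ij}$ is the score of the lowest common ancestor of $i$ and $j$.

The main theoretical result of [8] is their Lemma A.7. It says that if the scores are non-negative and non-decreasing toward the leaves, then $S$ is *hashable*. That is, there is a $\lambda>0$ such that for every $\epsilon>0$ some hash family satisfies

$$0\le \Pr\big(h_1(x)=h_2(y)\big)-\lambda\,x^TSy\le\epsilon \tag{1}$$

for all probability vectors $x,y$, with $h_1,h_2$ drawn independently.

The *scale* $\lambda$ matters, because a pair with similarity $s$ needs about $1/(\lambda s)$ trials to collide once. The lemma states no bound on it. Its proof splits $S$ into one constant block per node, and on a deep tree, giving each block its own buckets can force $\lambda\le 1/(K-1)$ when the maximum score is 1.

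We instead **cut the hierarchy into paths and hash each path as a whole, which attains the best possible scale on every such hierarchy up to a universal constant.** A path costs a constant times the square root of the score gained along it, however many nodes it contains. A simple recursion chooses the paths. The same recursion produces a binary subtree that certifies their near-optimality among all hashing schemes.

We then ask how much of the remaining loss is due to the independence of $h_1$ and $h_2$. We obtain **a trade-off between scale and shared randomness that is tight, up to universal constants, for every such hierarchy and every seed size.** Concretely, with maximum score 1, independent hashing always achieves $\lambda\ge 1/(12(1+\log_2K))$. A shared seed with at most $1+\log_2K$ values achieves $\lambda\ge1/140$. Both logarithms are necessary in the worst case.

## 2. Related Work

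Three lines of work are relevant: similarity-preserving hashing, decompositions of trees, and lower bounds for matrix factorization.

Charikar [4] studied similarities that equal the collision probability of a single shared hash function. Later work allows multiplicative distortion [6, 5] or correlated pairs of functions [13, 1]. Closest to our question, Neyshabur, Makarychev and Srebro [13] determine the optimal scale up to constants in terms of a centralized max-norm. Their model permits asymmetric hashing, an additive offset and unlimited shared randomness. With unlimited shared randomness hierarchies are easy, since the folklore scheme that cuts the tree at a common random score loses nothing (Sec. 4). These results do not determine the scale under the independence required in [8]. We know of no earlier tight bound for hierarchies in that model, or with a bounded seed.

Path decompositions are standard in metric embeddings of trees [12]. Lee, Naor and Peres [10] determine the Euclidean distortion of every tree, up to constants, by finding either a good decomposition or an obstructing subtree. We follow that strategy with a different invariant, a weighted form of the Horton–Strahler number [15]. Along a path we use the Faber–Schauder functions from the Lévy–Ciesielski construction of Brownian motion [7]. Haar-like wavelets have also been used to sparsify tree covariance matrices [9]. Those wavelets take both signs, while hashing needs non-negative features.

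Our impossibility proof uses a rank-and-trace inequality, which is an instance of Rotfel'd's inequality [14] and which we prove directly. Sums of fractional powers over rank-one terms also underlie recent lower bounds for factorizations of the prefix-sum matrix [3, 11]. Those papers concern a different matrix and a different cost.

## 3. The Optimal Scale of a Hierarchy

Let $T$ be a finite rooted tree with node set $V$, root $r$ and leaves $1,\dots,K$. Write $V_v$ for the subtree at $v$, including $v$, and $\Omega_v$ for its leaves. Every node counts as its own ancestor. The number of *levels* is the largest number of nodes on a path from the root to a leaf.

A *hierarchy* is such a tree with a score $\xi:V\to[0,\infty)$ that is non-decreasing from parent to child and has maximum $H>0$. It induces $S_{ij}=\xi(\pi(i,j))$, where $\pi$ denotes the lowest common ancestor. Let $\xi^-(v)$ be the score of the parent of $v$, with $\xi^-(r)=0$, and put $\delta_v=\xi(v)-\xi^-(v)\ge0$. If $\mathbf 1_v$ is the indicator vector of $\Omega_v$, then

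$$S=\sum_{v\in V}\delta_v\,\mathbf 1_v\mathbf 1_v^T. \tag{2}$$

### 3.1. A weighted Strahler number

Working upward from the leaves, define

$$\Psi(v)=\max_{u\in V_v}\Big[\sqrt{\xi(u)-\xi^-(v)}+\Psi_2(u)\Big]. \tag{3}$$

Here $\Psi_2(u)$ is the second largest value of $\Psi$ among the children of $u$, counted with multiplicity. It is 0 if $u$ has fewer than two children. Set $\Psi=\Psi(r)$, and note that $\Psi\ge\sqrt H$. On a tree with $D$ levels, the recursion takes $O(|V|D)$ arithmetic operations and square roots.

Replacing the square root in (3) by 1 gives the ordinary Strahler number, $\sigma(v)=\max_{u\in V_v}[1+\sigma_2(u)]$. We write $\sigma=\sigma(r)$.

### 3.2. Main result

Let $\lambda_R(S)$ be the supremum of the scales for which (1) can be met for every $\epsilon>0$, when $h_1,h_2$ are independent and identically distributed given a seed with $R$ values. The model of [8] is $R=1$. Let $\bar\lambda_R(S)\ge\lambda_R(S)$ be the relaxed version in which the two functions may have different distributions, the error may have either sign, and only inputs concentrated on one category are tested. Definition A.1 gives the details.

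**Theorem 1.** *For every hierarchy,*

$$\frac1{12\,\Psi^2}\le\lambda_1(S)\le\bar\lambda_1(S)\le\frac{16}{\Psi^2},$$

*and for every integer $R\ge1$,*

$$\frac1{70\,(H+\Psi^2/R)}\le\lambda_R(S)\le\bar\lambda_R(S)\le\frac{17}{H+\Psi^2/R}.$$

**Corollary 2.** *Consider hierarchies normalized so that $H=1$.*

1. *Each has $\Psi^2\le\sigma\le1+\log_2K$, and hence $\lambda_1(S)\ge1/(12\sigma)$.*
2. *For $K\ge2$, the infimum of $\lambda_R(S)$ over those with $K$ leaves is $\Theta(\min\{1,R/\log K\})$.*
3. *The infimum of $\lambda_1(S)$ over those with at most $D$ levels is exactly $1/D$.*

## 4. Efficient hashing

At each internal node, choose a *preferred* child with the largest value of $\Psi$. The edges to preferred children partition $V$ into downward paths, which we call *chains*. For a chain $P$ and a node $i$, let $t_P(i)$ be the sum of $\delta_v$ over the ancestors $v$ of $i$ that lie in $P$.

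A *dyadic interval* is a set $I=[k\ell,(k+1)\ell)$, where $k\ge0$ is an integer and $\ell\in\{2^j:j\in\mathbb Z\}$. Its Faber–Schauder function is the tent

$$g_I(t)=\ell^{-1/2}\max\big\{0,\ \min\{t-k\ell,\ (k+1)\ell-t\}\big\}.$$

Let $C=2+\sqrt2$, and fix an integer $N\ge1/\epsilon$. With no shared seed, $h(x)$ is computed as follows.

1. Sample a leaf $i$ from $x$.
2. Select a chain $P$ with probability $\sqrt{t_P(i)}/\Psi$.
3. With $t=t_P(i)$, select a dyadic interval $I$ with probability $g_I(t)/(C\sqrt t)$, and return $(P,I)$.
4. If step 2 or step 3 selects nothing, return one of $N$ dummy labels uniformly at random.

Lemmas A.3 and A.4 show that the probabilities in steps 2 and 3 sum to at most one. The resulting scale is $1/(C\Psi)^2$.

Step 2 takes one walk from $i$ to the root. In step 3, at most one interval of each length $\ell$ has $g_I(t)>0$, and this value is at most $\min\{\sqrt\ell/2,\ t/\sqrt\ell\}$. We can therefore scan lengths outward from $t$, stopping once a uniform random number lies below the partial sum of probabilities or above that sum plus its geometric tail bound. This takes $O(1)$ expected real-arithmetic operations.

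At the other extreme, suppose both sides share a uniform threshold $\theta\in(0,H]$. Each side samples a leaf and returns its highest ancestor with score at least $\theta$, or a dummy label if there is none. This folklore scheme has the optimal scale $1/H$, but it uses one seed value per distinct positive score. To work with only $R$ values, Lemma A.6 cuts the tree into $R$ windows. The cuts balance two costs at once: the score gained and the cost of changing chains.

## 5. Examples and comparisons

### 5.1. Deep hierarchies

Suppose each block in (2) receives its own buckets. As $\epsilon\to0$, a leaf below $v$ must collide with itself in the buckets of $v$ with probability $\lambda\delta_v$, so it must enter them with probability at least $\sqrt{\lambda\delta_v}$. Such a scheme therefore has

$$\lambda\le\Big(\max_i\sum_{v:\,i\in\Omega_v}\sqrt{\delta_v}\Big)^{-2}. \tag{4}$$

Take a path of $K-1$ internal nodes, with two leaf children at the last node and one at each of the others. Use the score from the experiments of [8], namely $\xi(v)=1-\mathrm{height}(v)/\mathrm{height}(r)$. A deepest leaf has $K-1$ increments of size $1/(K-1)$, so (4) gives $\lambda\le1/(K-1)$. This tree has $\sigma=2$, so our scheme achieves $\lambda\ge1/24$ for every $K\ge2$.

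### 5.2. Balanced hierarchies

On a complete binary tree with increment $d_k$ at level $k$, we have $\Psi=\sum_k\sqrt{d_k}$. Taking $u=v$ in (3) gives one inequality, and subadditivity of the square root gives the other. By Theorem 1, no scheme with independent hash functions beats the right side of (4) on these trees by more than a factor of 16.

The right side of (4) is always attainable, by Lemma A.2. On shallow trees it can exceed $1/(C\Psi)^2$, and one should then use it.

### 5.3. Matrices that do not come from a hierarchy

For a real matrix $B$ with $K$ rows and countably many columns, write $\|B\|=\max_i\sum_c|B_{ic}|$. A matrix is *completely positive* if it equals $BB^T$ for some finite, entrywise non-negative $B$. The following elementary fact places the sufficient conditions of [8] in context.

**Proposition 3.** *A nonzero matrix $S$ is hashable if and only if it is completely positive. In that case*

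$$1/\lambda_1(S)=\inf\{\|B\|^2:\ B\ge0,\ BB^T=S\}.$$

The other class treated in [8], the non-negative symmetric diagonally dominant matrices, admits no logarithmic guarantee. With $e_j$ the standard basis vectors, consider

$$S=\frac1{K-1}\sum_{j=2}^K(e_1+e_j)(e_1+e_j)^T,$$

whose largest entry is 1. In any factorization $S=BB^T$ with $B\ge0$, rows $2,\dots,K$ have disjoint supports. By Cauchy–Schwarz, row 1 has Euclidean norm at least $S_{1j}/\sqrt{S_{jj}}=(K-1)^{-1/2}$ on the support of row $j$. Hence $\|B\|^2\ge K-1$. The displayed factorization attains this, so $\lambda_1(S)=1/(K-1)$.

## 6. Conclusion

For trees with non-negative, downward non-decreasing scores, we have strengthened the existence theorem of [8] to a constant-factor formula for the optimal scale, valid for each tree and each seed size. The construction is explicit, and asymmetry can improve it by at most a constant factor. We have not optimized the constants. The impossibility results concern collision probabilities proportional to $x^TSy$ with vanishing error. They do not cover schemes with a fixed distortion, and they are not lower bounds on the query time of general data structures.

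## A. Proofs

We first give the constructions, then the impossibility argument, and finally assemble the results.

**Definition A.1.** An *$R$-seed scheme* consists of a random seed $\omega\in\{1,\dots,R\}$, with any distribution, and two random functions $h_1,h_2$ from probability vectors to a countable set that are independent given $\omega$. It is *symmetric* if $h_1$ and $h_2$ have the same conditional distribution.

A scale $\lambda>0$ is *attainable* if, for every $\epsilon>0$, some symmetric $R$-seed scheme satisfies (1) for all $x,y$. It is *weakly attainable* if, for every $\epsilon>0$, some $R$-seed scheme satisfies

$$\big|\Pr(h_1(e_i)=h_2(e_j))-\lambda S_{ij}\big|\le\epsilon\quad\text{for all }i,j.$$

The suprema of these two sets of scales are $\lambda_R(S)$ and $\bar\lambda_R(S)$.

The first lemma abstracts the sampling and dummy-label construction of [8, Lemma A.2].

**Lemma A.2.** *Let $B\ge0$ and $\|B\|\le W$, where $W>0$. For every $\epsilon>0$ there is a hash family whose independent draws satisfy, for all probability vectors $x,y$,*

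$$0\le\Pr(h_1(x)=h_2(y))-x^TBB^Ty/W^2\le\epsilon.$$

*Proof.* Sample $i$ from $x$ and return column $c$ with probability $B_{ic}/W$. With the remaining probability, return a uniform choice among $N\ge1/\epsilon$ dummy labels. A hash function is specified by the uniform random numbers used in these choices. Collisions on columns have probability

$$\sum_c (B^Tx)_c(B^Ty)_c/W^2=x^TBB^Ty/W^2.$$

Collisions on dummy labels have probability at most $1/N$. □

**Lemma A.3.** *For $s,t\ge0$, summing over all dyadic intervals,*

$$\sum_Ig_I(s)g_I(t)=\min\{s,t\},\qquad \sum_Ig_I(t)\le C\sqrt t.$$

*Proof.* The Haar function of $I$ equals $\ell^{-1/2}$ on the left half of $I$, $-\ell^{-1/2}$ on the right half, and 0 elsewhere. These functions form an orthonormal basis of $L^2[0,\infty)$. The coefficient of $\mathbf 1_{[0,t]}$ at $I$ is $g_I(t)$, so the first identity is Parseval's.

For the inequality, assume $t>0$. Let $d_\ell$ be the distance from $t$ to $\ell\mathbb Z$, so that $d_\ell\le\min\{t,\ell/2\}$. The sum in question is the convergent series $G=\sum_\ell d_\ell/\sqrt\ell$, taken over all integer powers of two. Since $d_\ell=\min\{d_{2\ell},\ell-d_{2\ell}\}$, we have $d_\ell+d_{2\ell}\le\min\{\ell,2t\}$. Therefore

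$$(1+\sqrt2)\,G=\sum_\ell\frac{d_\ell+d_{2\ell}}{\sqrt\ell}\le\sum_\ell\frac{\min\{\ell,2t\}}{\sqrt\ell}.$$

Let $L$ be the largest power of two with $L\le2t$, and put $z=\sqrt{L/(2t)}\in(2^{-1/2},1]$. Summing the two geometric series, the right side equals

$$C\Big(\sqrt L+\frac{2t}{\sqrt{2L}}\Big)=C\sqrt t\,\Big(\sqrt2\,z+\frac1z\Big).$$

The last factor is convex in $z$ and equals $1+\sqrt2$ at both endpoints. Hence $G\le C\sqrt t$. □

**Lemma A.4.** *For all leaves $i,j$,*

$$S_{ij}=\sum_P\min\{t_P(i),t_P(j)\},\qquad\sum_P\sqrt{t_P(i)}\le\Psi.$$

*Proof.* The ancestors of a leaf within a chain form an initial segment of that chain. The common ancestors of $i$ and $j$ in $P$ form the shorter of their two segments. The identity now follows from (2).

Let the path from $r$ to $i$ meet the chains $P_1,\dots,P_k$ in order. Let $v_l$ and $u_l$ be its first and last nodes in $P_l$, so that $t_{P_l}(i)=\xi(u_l)-\xi^-(v_l)$. For $l<k$, the node $v_{l+1}$ is a non-preferred child of $u_l$, and so $\Psi(v_{l+1})\le\Psi_2(u_l)$. By (3),

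$$\Psi(v_l)\ge\sqrt{t_{P_l}(i)}+\Psi(v_{l+1})\quad(l<k),\qquad\Psi(v_k)\ge\sqrt{t_{P_k}(i)}.$$

Add these inequalities and use $v_1=r$. □

**Lemma A.5.** *There is a matrix $B\ge0$ with $S=BB^T$ and $\|B\|\le C\Psi$.*

*Proof.* Set $B_{i,(P,I)}=g_I(t_P(i))$ and apply Lemmas A.3 and A.4. □

**Lemma A.6.** *For every integer $R\ge1$ there are matrices $B_1,\dots,B_R\ge0$ such that*

$$S=\sum_{\omega=1}^RB_\omega B_\omega^T,\qquad\|B_\omega\|\le C\Big(\frac{2\Psi}R+\sqrt{\frac{2H}R}\Big).$$

*Proof.* For a chain $P$ with first node $v$, define the clock

$$\kappa_P(s)=\frac{\xi^-(v)+s}{H}+\frac1\Psi\sum_{Q\ne P}\sqrt{t_Q(v)}.$$

Suppose the path to a leaf $i$ meets $P_1,\dots,P_k$ in order, and write $t_l=t_{P_l}(i)$. Then

$$\kappa_{P_l}(s)=\frac{t_1+\dots+t_{l-1}+s}{H}+\frac{\sqrt{t_1}+\dots+\sqrt{t_{l-1}}}{\Psi}. \tag{5}$$

Since $\sum_l t_l=\xi(i)\le H$, Lemma A.4 shows that this lies in $(0,2]$ whenever $0<s\le t_l$.

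Divide $(0,2]$ into the windows $J_\omega=(2(\omega-1)/R,\ 2\omega/R]$. Let $\varphi_{P,\omega}(t)$ be the length of the interval $\{s\in(0,t]:\kappa_P(s)\in J_\omega\}$. This function is non-decreasing and at most $\min\{t,2H/R\}$. Moreover, $\sum_\omega\varphi_{P,\omega}(t_P(i))=t_P(i)$ for every leaf $i$. Set

$$(B_\omega)_{i,(P,I)}=g_I\big(\varphi_{P,\omega}(t_P(i))\big).$$

By Lemma A.3, monotonicity and Lemma A.4,

$$\sum_\omega(B_\omega B_\omega^T)_{ij}=\sum_P\sum_\omega\varphi_{P,\omega}\big(\min\{t_P(i),t_P(j)\}\big)=S_{ij}.$$

Now fix $i$ and $\omega$. Let $p\le q$ be the first and last indices $l$ with $\varphi_{P_l,\omega}(t_l)>0$. If there are none, row $i$ of $B_\omega$ is zero. Otherwise there are $s\in(0,t_p]$ and $s'\in(0,t_q]$ such that $\kappa_{P_p}(s)$ and $\kappa_{P_q}(s')$ both lie in $J_\omega$. If $p<q$, then (5) gives

$$\frac2R\ge\kappa_{P_q}(s')-\kappa_{P_p}(s)\ge\frac1\Psi\sum_{p\le l<q}\sqrt{t_l}.$$

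If $p=q$, this last sum is empty. In either case,

$$\sum_l\sqrt{\varphi_{P_l,\omega}(t_l)}\le\sum_{p\le l<q}\sqrt{t_l}+\sqrt{\frac{2H}R}\le\frac{2\Psi}R+\sqrt{\frac{2H}R}.$$

By Lemma A.3, the sum of row $i$ is at most $C$ times this quantity. □

For the impossibility argument, define

$$\gamma(S)=\inf\{\|A\|\,\|B\|:\ S=AB^T\},$$

where $A$ and $B$ have finite norm and may have entries of either sign.

**Lemma A.7.** *If $\lambda$ is weakly attainable with $R$ seed values, then $\lambda H\le1$ and $\lambda\gamma(S)\le R$.*

*Proof.* Some leaf has $S_{ii}=H$, and probabilities are at most 1. Letting $\epsilon\to0$ gives the first bound.

For the second, take a scheme with error $\epsilon$ and seed probabilities $q_\omega$. Put

$$A_{i,(\omega,c)}=\sqrt{q_\omega}\,\Pr(h_1(e_i)=c\mid\omega),$$

and define $B$ in the same way from $h_2$. Both norms equal $\sum_\omega\sqrt{q_\omega}\le\sqrt R$. By conditional independence, $AB^T$ is the matrix of collision probabilities. Thus the entries of $E=AB^T-\lambda S$ are at most $\epsilon$ in absolute value. Appending columns gives

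$$\lambda S=\big[A,\ -E/\sqrt\epsilon\,\big]\,\big[B,\ \sqrt\epsilon\,\mathrm{Id}\,\big]^T.$$

Hence $\lambda\gamma(S)\le(\sqrt R+K\sqrt\epsilon)(\sqrt R+\sqrt\epsilon)$. Let $\epsilon\to0$. □

Given a factorization $S=AB^T$ and a probability distribution $\mu$ on the leaves, put

$$\alpha_c=\sum_i\mu(i)|A_{ic}|,\qquad\beta_c=\sum_i\mu(i)|B_{ic}|,\qquad\eta_c=\sqrt{\alpha_c\beta_c}.$$

Cauchy–Schwarz gives

$$\sum_c\eta_c\le\sqrt{\|A\|\,\|B\|}. \tag{6}$$

**Lemma A.8.** *Let $\tau>0$, and let $\mathcal A$ be a set of nodes, none an ancestor of another. Suppose that each $v\in\mathcal A$ has a node $u(v)\in V_v$ with*

$$\mu(\Omega_{u(v)})=\mu(\Omega_v),\qquad\mu(\Omega_v)\sqrt{\xi(u(v))-\xi^-(v)}\ge\tau.$$

*Then $|\mathcal A|\le\sum_c\min\{1,\eta_c^2/\tau^2\}$.*

*Proof.* Define $F\in\mathbb R^{\mathcal A\times K}$ by $F_{vi}=\mu(i)$ for $i\in\Omega_v$, and $F_{vi}=0$ otherwise. Let $M=FSF^T$.

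The sets $\Omega_v$ with $v\in\mathcal A$ are disjoint. So for every $w$ on the path from $v$ to $u(v)$, the vector $F\mathbf 1_w$ has entry $\mu(\Omega_v)$ at $v$ and is zero elsewhere. These paths are disjoint, and the increments on the path from $v$ sum to $\xi(u(v))-\xi^-(v)$. All remaining terms of (2) are positive semidefinite. Hence $M\succeq\tau^2\,\mathrm{Id}$.

Let $a_c$ and $b_c$ be the columns of $FA$ and $FB$. Then $M=\sum_ca_cb_c^T$. Disjointness gives $\|a_c\|_2\le\|a_c\|_1\le\alpha_c$, and likewise $\|b_c\|_2\le\beta_c$. By (6), the series converges absolutely and the set $\mathcal L=\{c:\eta_c>\tau\}$ is finite. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\{a_c:c\in\mathcal L\}$. Then

$$\tau^2(|\mathcal A|-|\mathcal L|)\le\tau^2\operatorname{tr}\Pi\le\operatorname{tr}(\Pi M)=\sum_{c\notin\mathcal L}b_c^T\Pi a_c\le\sum_{c\notin\mathcal L}\eta_c^2.$$

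Rearranging proves the claim. □

**Lemma A.9.** *Every hierarchy satisfies $\gamma(S)\ge\Psi^2/16$.*

*Proof.* We extract a binary tree from (3), place a distribution on it, and integrate Lemma A.8 over $\tau$.

*The binary tree.* Build a tree $\mathcal W$ on a subset of $V$, starting from $r$. For each $v\in\mathcal W$, choose a maximizer $u(v)$ in (3) and put $s_v=\sqrt{\xi(u(v))-\xi^-(v)}$. If $u(v)$ has at least two children, two with the largest values of $\Psi$ become the *successors* of $v$ in $\mathcal W$. Otherwise $v$ is *terminal*.

We have $\Psi(v)\le s_v+\Psi(v')$ for either successor $v'$, and $\Psi(v)=s_v$ at a terminal node. So along every path in $\mathcal W$ from the root to a terminal node, the numbers $s_v$ sum to at least $\Psi$. Nodes that are incomparable in $\mathcal W$ lie below distinct children of some node of $T$, and so are incomparable in $T$.

*The distribution.* Give the root mass $\mu_r=1$. Split the mass of each non-terminal node $v$ between its successors $v',v''$ so that

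$$\mu_{v'}s_{v'}=\mu_{v''}s_{v''}.$$

Explicitly, take $\mu_{v'}=\mu_vs_{v''}/(s_{v'}+s_{v''})$, or split evenly if the denominator is zero. Place the mass of each terminal node $v$ on one leaf of $\Omega_{u(v)}$. This defines a distribution $\mu$ on the leaves of $T$ with $\mu(\Omega_v)=\mu(\Omega_{u(v)})=\mu_v$ for all $v\in\mathcal W$.

Put $m_v=\mu_vs_v$. Siblings in $\mathcal W$ have equal values of $m$. Also, $\sum_vm_v$ is the $\mu$-average of the path sums above, so $\sum_vm_v\ge\Psi$.

*Integration.* For $\tau>0$, let $X_\tau=\{v\in\mathcal W:m_v\ge\tau\}$. Let $\mathcal A_\tau$ consist of the members of $X_\tau$ with no proper descendant in $X_\tau$. We claim that $|X_\tau|\le2|\mathcal A_\tau|$.

Assume that $X_\tau$ is nonempty. Together with their ancestors in $\mathcal W$, its members form a tree whose leaves are $\mathcal A_\tau$. This tree has exactly $|\mathcal A_\tau|-1$ nodes with two successors. The non-root members of $X_\tau$ come in sibling pairs, and distinct pairs give distinct such nodes. Hence $|X_\tau|\le1+2(|\mathcal A_\tau|-1)$, which proves the claim.

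For any factorization $S=AB^T$, Lemma A.8 applies to $\mathcal A_\tau$. Since $\int_0^\infty\min\{1,\eta^2/\tau^2\}\,d\tau=2\eta$, we obtain from (6)

$$\Psi\le\sum_{v\in\mathcal W}m_v=\int_0^\infty|X_\tau|\,d\tau\le2\int_0^\infty|\mathcal A_\tau|\,d\tau\le4\sum_c\eta_c\le4\sqrt{\|A\|\,\|B\|}.\qquad\square$$

**Proof of Theorem 1.** Note that $C^2=6+4\sqrt2<35/3$. Lemmas A.2 and A.5 give $\lambda_1(S)\ge1/(C\Psi)^2\ge1/(12\Psi^2)$.

For general $R$, choose $\omega$ uniformly. Apply Lemma A.2 to the matrix $B_\omega$ of Lemma A.6, with the common value $W=C(2\Psi/R+\sqrt{2H/R})$. Averaging over $\omega$ gives (1) with $\lambda=1/(RW^2)$. By Cauchy–Schwarz,

$$RW^2=C^2\Big(\frac{2\Psi}{\sqrt R}+\sqrt{2H}\Big)^2\le6C^2\Big(\frac{\Psi^2}R+H\Big)\le70\Big(\frac{\Psi^2}R+H\Big).$$

Conversely, by Lemmas A.7 and A.9, every weakly attainable $\lambda$ satisfies $\lambda\Psi^2/R\le16$ and $\lambda H\le1$. The first inequality gives $\bar\lambda_1(S)\le16/\Psi^2$. Their sum gives the bound on $\bar\lambda_R(S)$. □

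**Proof of Corollary 2.** *Part 1.* We show by induction that $\Psi(v)^2\le\sigma(v)(1-\xi^-(v))$. Let $u\in V_v$. If $u$ has at least two children, take two with the largest values of $\Psi$. One of them, say $c$, has $\sigma(c)\le\sigma_2(u)\le\sigma(v)-1$. Since $\Psi_2(u)\le\Psi(c)$, the induction hypothesis gives

$$\Psi_2(u)\le\sqrt{(\sigma(v)-1)(1-\xi(u))}.$$

This also holds when $u$ has fewer than two children. By Cauchy–Schwarz,

$$\sqrt{\xi(u)-\xi^-(v)}+\Psi_2(u)\le\sqrt{\sigma(v)(1-\xi^-(v))},$$

which completes the induction. A subtree with Strahler number $k\ge2$ contains two disjoint subtrees with Strahler number at least $k-1$. Hence $K\ge2^{\sigma-1}$.

*Part 2.* The lower bound follows from part 1 and Theorem 1. For the upper bound, take a complete binary tree with $D=1+\lfloor\log_2K\rfloor$ levels and all increments equal to $1/D$. Attach the remaining $K-2^{D-1}$ leaves to the root, with score 1. Taking $u=v$ throughout (3) gives $\Psi\ge\sqrt D$. Thus $\lambda_R(S)\le17/(1+D/R)$.

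*Part 3.* The matrix with columns $\sqrt{\delta_v}\,\mathbf 1_v$ factors $S$ by (2). By Cauchy–Schwarz its norm is at most $\sqrt D$, so Lemma A.2 gives $\lambda_1(S)\ge1/D$.

For the converse, take the complete $n$-ary tree with $D$ levels, where $n\ge2$. Let all increments be $1/D$ and let $\mu$ be uniform. Fix a factorization $S=AB^T$. For $k=0,\dots,D-1$, apply Lemma A.8 to the $n^k$ nodes at distance $k$ from the root, with $u(v)=v$ and $\tau_k=n^{-k}/\sqrt D$. Multiplying by $\tau_k$ gives

$$\frac1{\sqrt D}\le\sum_{c:\,\eta_c>0}\eta_c\min\Big\{\frac{\tau_k}{\eta_c},\frac{\eta_c}{\tau_k}\Big\}.$$

Fix $c$ and extend $\tau_k$ to all integers $k$. Exactly one ratio $z=\tau_k/\eta_c$ lies in $(1/n,1]$. The sum of the minima over all $k$ is

$$\frac n{n-1}\Big(z+\frac1{nz}\Big)\le\frac{n+1}{n-1}.$$

Summing over the $D$ levels and using (6) gives $\gamma(S)\ge D\big(\tfrac{n-1}{n+1}\big)^2$. By Lemma A.7, $\lambda_1(S)\le\frac1D\big(\tfrac{n+1}{n-1}\big)^2$. Let $n\to\infty$. □

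**Proof of Proposition 3.** If $S=BB^T$ with $B\ge0$ and $\|B\|<\infty$, then Lemma A.2 shows that $1/\|B\|^2$ is attainable.

Conversely, let $\lambda$ be attainable with $R=1$. For error $1/n$, set $B^{(n)}_{ic}=\Pr(h(e_i)=c)$. Each row sums to 1, and $B^{(n)}B^{(n)T}\to\lambda S$. List the nonzero columns as $c=1,2,\dots$ in order of non-increasing sum, padding with zero columns if there are finitely many. The column sums total $K$, so $B^{(n)}_{ic}\le K/c$.

By a diagonal argument, a subsequence converges entrywise to some $B\ge0$. Dominated convergence, with the summable bound $K^2/c^2$, gives $BB^T=\lambda S$. Fatou's lemma gives $\|B\|\le1$. Thus $B/\sqrt\lambda$ is a non-negative factor of $S$ with squared norm at most $1/\lambda$, which proves the formula. Finally, truncating this factor to finitely many columns exhibits $S$ as a limit of completely positive matrices. These form a closed cone [2], so $S$ is completely positive. □
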